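\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\round}{\operatorname{round}}
\allowdisplaybreaks

\begin{document}
\title{Asynchronous Push-sum Dual Cutting-plane Algorithm in Distributed Model Predictive Control: A Problem-independent Linear Rate with Fixed-length Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers distributed model predictive control (DMPC) with local and global constraints, where the subsystems act asynchronously and exchange delayed messages over a digraph. Wang, Ren and Zheng stated an $R$-linear rate for an asynchronous push-sum dual gradient (APDG) algorithm in this setting. Their analysis relies on strongly convex and smooth dual functions and on real-valued messages. We propose an asynchronous push-sum dual cutting-plane (APDC) algorithm that needs none of these. For every convex problem with compact local sets and a bounded multiplier, its dual gap vanishes $R$-linearly, and so does the input error when the costs are strongly convex. The convergence factor depends only on the network and the number of global constraints. Every message is a list of integers whose bit length is independent of the conditioning, the state and the accuracy. For linear-quadratic DMPC the error bound is uniform over the feasible region, which yields a termination criterion with an a priori iteration bound. In contrast, we show that the worst-case error of APDG over this region can be $\Omega(1/k)$ for every step-size, and that no deterministic algorithm with fixed-length messages has a superlinear worst-case rate.
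\end{abstract}

\begin{IEEEkeywords}
Distributed model predictive control, asynchronous push-sum, cutting-plane method, $R$-linear convergence, quantized communication.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{odel} predictive control (MPC) obtains each control move by solving a constrained optimization problem. In distributed MPC (DMPC), several subsystems solve this problem together within one sampling period \cite{Scattolini}. A convergence guarantee is therefore most useful when it covers all feasible states at once and allows for links of finite capacity.

Global constraints, such as a limit on a shared resource, are commonly treated by duality. The resulting DMPC schemes use the alternating direction method of multipliers \cite{WangOng17}, fast dual gradients \cite{WangOng18} or, on digraphs, push-sum dual gradients \cite{Jin}. They are synchronous and come with sublinear rates. Building on \cite{AsySPA}, Wang, Ren and Zheng \cite{APDG} introduced the APDG algorithm and stated that it converges $R$-linearly under asynchrony and bounded delays \cite[Theorem 1]{APDG}. Their analysis takes each local dual function to be strongly convex, with a modulus $\vartheta$ proportional to $\lambda_{\min}(H^i(H^i)^\top)$, where $H^i$ is the local coupling matrix. This number is zero for any two-sided global constraint. Even when it is positive, bounded local constraint sets make the dual functions Lipschitz, so they cannot be strongly convex on the orthant.

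Other linear rates also rest on a growth condition. Asynchronous gradient tracking on digraphs converges linearly under strong convexity \cite{Tian20}, the Polyak--\L ojasiewicz inequality \cite{APPG} or, with constraints, the Luo--Tseng error bound \cite{TianDSCA}. The last result is the closest one for our problem. For synchronous undirected networks, a linear rate for nonsmooth problems was recently derived from strong convexity and calmness \cite{Yuan}. In all these results the convergence factor depends on the growth constant, which in DMPC varies with the state. Newton-type schemes \cite{Bof,Liu} can have factors that do not involve the condition number, but only locally and for smooth strongly convex problems. Quantized schemes \cite{Pu,Magnusson,Michelusi} preserve the linear rate of an underlying method and so inherit its assumptions.

On the other hand, centralized cutting-plane methods converge linearly on every convex problem \cite{NY,GLS}. The obstacle to distributing them is precision. The local subgradients stay large while their sum becomes small, so a direct implementation sends $\log(1/\varepsilon)$ digits per cut to reach accuracy $\varepsilon$. For two processors, Tsitsiklis and Luo \cite{TL} obtained in this way a bound of order $\log^2(1/\varepsilon)$ bits, and they removed the square in the one-dimensional and the smooth strongly convex cases. Bit-efficient cutting-plane protocols were later given for linear programs \cite{VWW} and nonsmooth sums \cite{Ghadiri}. They use a coordinator or a blackboard. The protocol for sums keeps a public approximation of every summand, so what each party reads and stores grows with the number of parties. We are not aware of an asynchronous push-sum algorithm that converges linearly without a growth condition and with messages of fixed length.

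This paper gives such an algorithm. Our contributions are the following.

(1) We prove that the APDC algorithm converges $R$-linearly without dual strong convexity, smoothness, a rank condition or an error bound (Theorem \ref{T1}). It solves the same local subproblems as APDG over the same networks. Its convergence factor is explicit and does not involve the costs, the local constraints or the state. Its messages have no more entries than those of APDG, and each entry is an integer from a fixed range.

(2) For linear-quadratic DMPC the constant in front of the rate is also independent of the state. This gives a distributed termination criterion that is met after a known number of iterations (Proposition \ref{P1}).

(3) We show that APDG admits no such uniform linear bound, whatever its step-size, and that a linear rate is the best possible order for fixed-length messages (Proposition \ref{P2}).

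Section \ref{S2} states the problem and Section \ref{S3} describes the algorithm. Section \ref{S4} contains the convergence theorem and the termination criterion, and Section \ref{S5} treats the closed loop. Section \ref{S6} gives the lower bounds and Section \ref{S7} concludes. The proofs are collected in the appendices.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|x\|_P^2=x^\top Px$. The relations $\preceq$ and $\prec$ hold entrywise, and $\mathbf 1$ is the all-ones vector. The maps $\round(\cdot)$ and $\operatorname{trunc}(\cdot)$ round each entry to a nearest integer and toward zero, respectively. Integer vectors are ordered by their norm, with ties broken lexicographically, and the maximum of integer vectors refers to this order. For an invertible matrix $T$, we write $\mathrm E(c,T)=\{c+Tw:\|w\|\le1\}$.

\section{Problem Formulation}\label{S2}
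\subsection{System and Constraints}
We adopt the model of \cite{WangOng17,APDG}. There are $M\ge2$ subsystems
\begin{align}
x^i(t+1)=A^ix^i(t)+B^iu^i(t),\qquad x^i(t)\in\mathcal X^i,\quad u^i(t)\in\mathcal U^i,\label{sys}
\end{align}
where $(A^i,B^i)$ is stabilizable and $\mathcal X^i,\mathcal U^i$ are bounded polyhedra with the origin in their interior. They are coupled by $\rho$ inequalities,
\begin{align}
\sum_{i=1}^M\big(\mathcal C^ix^i(t)+\mathcal D^iu^i(t)\big)\preceq\mathbf 1.\label{glob}
\end{align}

\subsection{Network Topology}
Messages travel along a digraph $\mathcal G$ on $\mathcal V=\{1,\dots,M\}$. The set $N^i_{\rm out}$ consists of $i$ and its out-neighbors. As in \cite{APDG}, subsystem $i$ knows $M$ and $|N^i_{\rm out}|$. A global index $k=1,2,\dots$, unknown to the subsystems, counts the instants at which at least one of them is activated. A variable with argument $k$ denotes its value after the activations at index $k$.

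\begin{assumption}\label{A1}
The digraph $\mathcal G$ is strongly connected.
\end{assumption}
\begin{assumption}\label{A2}
For some integer $\eta\ge1$, each subsystem is activated at least once in any $\eta$ consecutive indices. A message sent at index $k$ is read exactly once, at an activation of its receiver with index in $\{k+1,\dots,k+\eta\}$.
\end{assumption}

Assumption \ref{A2} follows from the bounds on delays and activation intervals imposed in \cite{APDG}; see Lemma 1 there. We put $\theta=M\eta$.

\subsection{Optimization Problem}
Let $\bu^i=(u^i_0,\dots,u^i_{N-1})$ be the predicted inputs and $x^i_0=x^i,x^i_1,\dots,x^i_N$ the predicted states. Take positive definite weights $Q^i,R^i$, with Riccati solution $P^i$ and optimal gain $K^i$, and set
\[
J^i(\bu^i)=\sum_{\ell=0}^{N-1}\big(\|x^i_\ell\|^2_{Q^i}+\|u^i_\ell\|^2_{R^i}\big)+\|x^i_N\|^2_{P^i}.
\]
Fix $0<\epsilon<1/(M(N+1))$. The terminal polytope $\mathcal X^i_f\subseteq\mathcal X^i$ is invariant under $A^i+B^iK^i$, and its points $x$ satisfy $K^ix\in\mathcal U^i$ and $(\mathcal C^i+\mathcal D^iK^i)x\preceq(1/M-(N+1)\epsilon)\mathbf 1$. Let $\mathcal U^i_T$ be the set of all $\bu^i$ that respect the constraints in \eqref{sys} and give $x^i_N\in\mathcal X^i_f$. At the state $x=(x^1,\dots,x^M)$, the subsystems have to solve
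\begin{align}
\mathcal P(x):\quad\min_{\bu^i\in\mathcal U^i_T,\ i\in\mathcal V}\ \sum_{i=1}^MJ^i(\bu^i)\quad\text{s.t.}\quad\sum_{i=1}^M\fg^i(\bu^i)\preceq b.\label{P}
\end{align}
For $\ell=0,\dots,N-1$, block $\ell$ of $\fg^i(\bu^i)=F^ix^i+H^i\bu^i$ is $\mathcal C^ix^i_\ell+\mathcal D^iu^i_\ell$, and block $\ell$ of $b$ is $(1-M(\ell+1)\epsilon)\mathbf 1$. The number of global constraints is $p=N\rho$. We take $p\ge2$, adding the row $0\le0$ if necessary. The set of states for which $\mathcal P(x)$ is feasible is denoted by $\mathcal F$.

We call this the \emph{linear-quadratic (LQ) problem}. It is the problem studied in \cite{APDG}. Our convergence theorem covers any problem of the form \eqref{P} that satisfies Assumption \ref{A3} below. This allows, for example, nonsmooth costs, ellipsoidal terminal sets and nonlinear global constraints.

\subsection{Dual Problem}
For $\lambda\succeq0$, define $\mathcal L^i(\bu^i,\lambda)=J^i(\bu^i)+\lambda^\top(\fg^i(\bu^i)-b/M)$, and let $\bu^i[\lambda]$ be any minimizer of $\mathcal L^i(\cdot,\lambda)$ over $\mathcal U^i_T$. The dual problem is
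\begin{align}
\min_{\lambda\succeq0}f(\lambda),\qquad f=\sum_{i=1}^Mf^i,\qquad f^i(\lambda)=-\mathcal L^i(\bu^i[\lambda],\lambda).
\end{align}
Its optimal value is $f_\star$ and its solution set is $\Lambda_\star$. Each $f^i$ is convex and has the subgradient $b/M-\fg^i(\bu^i[\lambda])$ at $\lambda$.

\begin{assumption}\label{A3}
Each $\mathcal U^i_T$ is compact and convex, and $J^i$ and the entries of $\fg^i$ are continuous and convex on it. Positive numbers $\bar g$ and $\bar\lambda$ are known such that $\|\fg^i(\bu^i)-b/M\|\le\bar g$ on $\mathcal U^i_T$ for all $i$, and the Lagrangian $\sum_i\mathcal L^i$ has a saddle point $(\bu_\star,\lambda_\star)$ with $\lambda_\star\in\Lambda\triangleq[0,\bar\lambda]^p$.
\end{assumption}

Under this assumption each $f^i$ is $\bar g$-Lipschitz. Hence
\begin{align}
f(\lambda)-f_\star\le\Delta_0\triangleq M\bar g\bar\lambda\sqrt p\qquad\text{for all }\lambda\in\Lambda.\label{D0}
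\end{align}
The iteration count will depend on $\bar g$ and $\bar\lambda$ only through $\log\Delta_0$, so crude bounds suffice. For the LQ problem such bounds always exist.

\begin{lemma}\label{L1}
The LQ problem satisfies Assumption \ref{A3} for all $x\in\mathcal F$ with a single pair $(\bar g,\bar\lambda)$.
\end{lemma}
\begin{proof}
See Appendix I-A.
\end{proof}

\section{APDC Algorithm}\label{S3}
\subsection{APDC Algorithm Design}
Each subsystem stores a convex body $\mathcal K$ that contains the nearly optimal multipliers in $\Lambda$, together with an ellipsoid $\mathrm E(c,T)\supseteq\mathcal K$. For a vector $a\ne0$, the operation $\cut(a)$ replaces $\mathcal K$ by a body that contains
\begin{align}
\mathcal K_a=\big\{c+Tw\in\mathcal K:\ a^\top w\le\|a\|/(6p)\big\}.\label{Ka}
\end{align}
Either of two classical rules \cite{GLS,NY} may be used. Each comes with a number $\nu$ that enters the rate.

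\emph{Rule E (ellipsoid, $\nu=9p^2$).} Here $\mathcal K=\mathrm E(c,T)$, and initially $c=\bar\lambda\mathbf 1/2$ and $T=(\bar\lambda\sqrt p/2)I$. With $e=a/\|a\|$, a cut is the update
\begin{align}
c\leftarrow c-\alpha Te,\qquad T\leftarrow T\big(\gamma I+(1-\alpha-\gamma)ee^\top\big),\qquad\alpha=\frac1{2p+2},\quad\gamma=\sqrt{\frac{4p^2-1}{4p^2-4}}.\label{ell}
\end{align}

\emph{Rule C (centroid, $\nu=7p$).} Initially $\mathcal K=\Lambda$, and a cut sets $\mathcal K\leftarrow\mathcal K_a$. At all times $c$ is the centroid of $\mathcal K$ and $T=(p+1)\Sigma^{1/2}$, where $\Sigma$ is the covariance of the uniform distribution on $\mathcal K$.

Rule E takes $\mathcal O(p^2)$ operations per cut. Rule C needs fewer cuts but far more local computation.

Each subsystem also stores a scale $\Delta>0$, a query region $\mathcal S\subseteq\Lambda$ and a vector $d\in\mathbb R^p$. We call $(\mathcal K,c,T,\Delta,\mathcal S,d)$ the \emph{shared variables}. They are never transmitted; all copies go through the same sequence of values. Subsystem $i$ further keeps a private reference slope $d^i\in\mathbb R^p$ and its outputs $\lambda^i,\bu^i$. Local computations are taken to be exact. Put
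\[
\kappa=\lceil M\sqrt p\,\rceil,\qquad\bar q=121p^2\kappa.
\]
The algorithm alternates between two procedures.

\emph{Query.} Subsystem $i$ computes $\bu^i[c]$ and
\begin{align}
g^i=\frac bM-\fg^i(\bu^i[c]),\qquad v^i=\frac{T^\top(g^i-d^i)}\Delta,\qquad\bar v^i=\frac{v^i}{\max\{1,\|v^i\|/(121p^2)\}},\qquad q^i=\round(\kappa\bar v^i).\label{query}
\end{align}
The entries of $q^i$ are integers in $[-\bar q,\bar q]$, and
\begin{align}
\|q^i/\kappa-\bar v^i\|\le\frac{\sqrt p}{2\kappa}\le\frac1{2M}\le\frac14.\label{qerr}
\end{align}

\emph{Update$(q,\hat q)$.} The intended arguments are $q=\sum_jq^j$ and $\hat q=\max_jq^j$. Subsystem $i$ forms $h=T^\top d/\Delta+q/\kappa$ and performs one of the following steps.
\begin{enumerate}
\item[(a)] If $\|\hat q\|\ge120p^2\kappa$, it applies $\cut(\hat q)$.
\item[(b)] Otherwise, if $\|h\|\ge9p$, it applies $\cut(h)$.
\item[(c)] Otherwise, it sets $\lambda^i\leftarrow c$ and $\bu^i\leftarrow\bu^i[c]$, and then, in this order,
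\begin{align}
d^i\leftarrow d^i+\frac\Delta\kappa T^{-\top}q^i,\qquad d\leftarrow d+\frac\Delta\kappa T^{-\top}q,\qquad\mathcal S\leftarrow\Lambda\cap\mathrm E(c,T),\qquad\Delta\leftarrow\frac\Delta2.\label{acc}
\end{align}
\end{enumerate}
It finishes with a step that needs no communication.
\begin{enumerate}
\item[(d)] While $c\notin\mathcal S$, it applies $\cut(T^\top n)$, where $n\ne0$ satisfies $n^\top(\lambda-c)\le0$ for all $\lambda\in\mathcal S$. We take for $n$ the gradient at $c$ of the first violated linear or quadratic inequality defining $\mathcal S$.
\end{enumerate}

Algorithm \ref{Alg} obtains $q$ by push-sum on integers and $\hat q$ by max-consensus. It uses two integers $m$ and $Y$, which are specified in \eqref{par} below. No subsystem ever waits for a message.

\begin{algorithm}[t]
\caption{The APDC Algorithm (subsystem $i$)}\label{Alg}
\begin{algorithmic}[1]
\STATE Initialize $(\mathcal K,c,T)$ by the chosen rule. Set $\Delta=\Delta_0$, $\mathcal S=\Lambda$, $d=d^i=0$, $\lambda^i=c$, $\bu^i=\bu^i[c]$ and $s^i=0$.
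\STATE Run Query and set $(z^i,y^i,\hat q^i)=(Yq^i,Y,q^i)$.
\FOR{each activation}
\STATE Read the buffered messages $(s,z,y,\hat q)$. Let $s_{\rm old}=s^i$, and let $s^i$ be one plus the largest of $s_{\rm old}$ and the stamps $s$ just read.
\IF{$\lfloor s^i/m\rfloor>\lfloor s_{\rm old}/m\rfloor$}
\STATE Run Update$(\round(Mz^i/y^i),\hat q^i)$.\label{lineU}
\STATE Run Query and set $(z^i,y^i,\hat q^i)=(Yq^i,Y,q^i)$.
\ENDIF
\STATE For each message just read with $\lfloor s/m\rfloor=\lfloor s^i/m\rfloor$, add $(z,y)$ to $(z^i,y^i)$ and set $\hat q^i\leftarrow\max\{\hat q^i,\hat q\}$. Discard the other messages.
\STATE Let $(z',y')=\operatorname{trunc}\big((z^i,y^i)/|N^i_{\rm out}|\big)$. Send $(s^i,z',y',\hat q^i)$ to every $j\in N^i_{\rm out}\setminus\{i\}$, and subtract $(|N^i_{\rm out}|-1)(z',y')$ from $(z^i,y^i)$.\label{lineS}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Several ingredients are known: push-sum \cite{Kempe} and its integer versions \cite{Rikos}, the logical clock $s^i$ \cite{Lamport}, the coding of differences on a shrinking scale \cite{TL}, and the rounding of cuts in the coordinates of the current body \cite{VWW}. Difference coding normally needs smoothness, which keeps $v^i$ within the range of the quantizer. Here $v^i$ can be arbitrarily large. The new point is that a large $v^i$ is by itself a valid cut for the \emph{global} problem, provided that the reference slopes are renewed only in step (c). Every round therefore either cuts $\mathcal K$ or halves $\Delta$, whether or not a quantizer saturates.
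\end{remark}

\subsection{Reformulation of the APDC Algorithm}
We now reduce Algorithm \ref{Alg} to a recursion without delays. By \emph{exact push-sum} we mean the process in which an activated subsystem adds the masses it reads to its own, and divides the total equally among $N^i_{\rm out}$. The \emph{locations} at index $k$ are the subsystems and the messages that have been sent but not yet read.

Let each of $M$ unit masses be spread arbitrarily over the locations at index $k'$. Let $\phi^{ij}(k)$ be the part of the $j$th mass held by subsystem $i$ at index $k$ under exact push-sum, and let $\phi^i(k)=\sum_j\phi^{ij}(k)$. We call $(\Gamma,\xi)\in[1,\infty)\times(0,1)$ a \emph{mixing pair} if, for all such placements, all $i,j$ and all $k\ge k'+\theta$,
\begin{align}
\phi^i(k)\ge\frac1\Gamma,\qquad\Big|\frac{M\phi^{ij}(k)}{\phi^i(k)}-1\Big|\le\Gamma\xi^{k-k'}.\label{mix}
\end{align}
The usual worst-case estimate gives one such pair. Any better pair may be used instead.

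\begin{lemma}\label{L2}
Let $\bar a=1/\max_i|N^i_{\rm out}|$. Under Assumptions \ref{A1} and \ref{A2}, $\Gamma=2\bar a^{-\theta}$ and $\xi=(1-\bar a^\theta)^{1/\theta}$ form a mixing pair.
\end{lemma}
\begin{proof}
See Appendix I-B.
\end{proof}

Given a mixing pair, we choose integers
\begin{align}
m\ge2\theta+1+\frac{\ln(4M\bar q\Gamma)}{\ln(1/\xi)},\qquad Y=\lceil40M^3m\bar q\Gamma\rceil.\label{par}
\end{align}
Subsystem $i$ is in \emph{round} $r\in\{0,1,\dots\}$ while $\lfloor s^i/m\rfloor=r$.

\begin{lemma}\label{L3}
Under Assumptions \ref{A1} and \ref{A2} and condition \eqref{par}, the following statements hold.

(1) No subsystem skips a round, and each has completed at least $\lfloor k/(\eta m)\rfloor$ rounds at index $k$. All subsystems enter round $r$ before any of them enters round $r+1$.

(2) If the subsystems start round $r$ with $q^1,\dots,q^M$, then at the end of this round each of them executes line \ref{lineU} with the arguments $\sum_jq^j$ and $\max_jq^j$.

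(3) The receiver of a message can recover its stamp from the residue modulo $2m$. With stamps sent in this form, a message consists of $2p+2$ integers of absolute value at most $MY\bar q$.
\end{lemma}
\begin{proof}
See Appendix I-C.
\end{proof}

By induction on $r$, all subsystems hold the same shared variables and the same output multiplier in round $r$, and $d=\sum_id^i$ in that round. It therefore suffices to study Query and Update with the exact integer sum and maximum.

\section{Convergence Analysis and Distributed Termination Criterion}\label{S4}
\subsection{Convergence Analysis}
\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} and condition \eqref{par} hold, and put
\begin{align}
\delta=2^{-1/(2\nu\eta m)},\qquad C=80p\Delta_0,\label{delta}
\end{align}
where $\nu=9p^2$ for Rule E and $\nu=7p$ for Rule C. Then Algorithm \ref{Alg} uses messages of $\mathcal O(p\log(Mpm\Gamma))$ bits, and its outputs have the following properties for all $i\in\mathcal V$ and $k\ge0$.

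(1) We have $\lambda^i(k)\in\Lambda$, $\bu^i(k)\in\mathcal U^i_T$ and
\begin{align}
f(\lambda^i(k))-f_\star\le C\delta^{2k}.\label{gap}
\end{align}

(2) If $J^i$ is $\mu^i$-strongly convex, then
\begin{align}
\|\bu^i(k)-\bu^i_\star\|\le\sqrt{2C/\mu^i}\;\delta^k.\label{prim}
\end{align}

(3) For the LQ problem, \eqref{gap} and \eqref{prim} hold with the same constants for all $x\in\mathcal F$. Moreover, $\operatorname{dist}(\lambda^i(k),\Lambda_\star)=\mathcal O(\delta^k)$ for each $x\in\mathcal F$. In particular, $\|\lambda^i(k)-\lambda_\star\|=\mathcal O(\delta^k)$ whenever the multiplier is unique.
\end{theorem}
\begin{proof}
See Appendix II.
\end{proof}

\begin{remark}
Strong convexity of the dual, as used in \cite[Theorem 1]{APDG}, would make the multiplier unique. Theorem \ref{T1} thus gives both conclusions of that theorem under weaker hypotheses. The factor stated there satisfies
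\[
1-\delta_{\rm APDG}<\frac{\vartheta(1-\xi)^2}{pM^{M\eta}},
\]
with a mixing rate $\xi$ of the same form as in Lemma \ref{L2}. For Rule C, the pair in Lemma \ref{L2} and the smallest admissible $m$, formula \eqref{delta} gives
\[
1-\delta=\Omega\Big(\frac{1-\xi}{pM\eta^2\ln(Mp)}\Big).
\]
The modulus $\vartheta$, the term $M^{M\eta}$ and one factor $1-\xi$ have disappeared. Rule E loses a further factor of order $p$.
\end{remark}

\begin{remark}
Algorithm \ref{Alg} uses no identifiers. If the subsystems know their labels, they can instead forward the set of pairs $(j,q^j)$ seen so far in the round. These sets spread exactly as the maximum does in Appendix I-C, so $m=2\theta+1$ suffices. Then \eqref{gap} and \eqref{prim} hold with $1-\delta=\Omega(1/(\nu M\eta^2))$ on every strongly connected digraph, at the price of $\mathcal O(Mp\log(Mp)+\log\eta)$ bits per message.
\end{remark}

\subsection{Distributed Termination Criterion}
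For the LQ problem, the closed loop requires outputs that satisfy
\begin{align}
\sum_i\fg^i(\bu^i)-b\prec M\epsilon\mathbf 1,\qquad\sum_iJ^i(\bu^i)-\sum_iJ^i(\bu^i_\star)\le\epsilon_g\label{goal}
\end{align}
for a given $\epsilon_g>0$ \cite{WangOng17,APDG}. The shared scale $\Delta$ certifies both inequalities. Let $L=\max_i\|H^i\|^2/\mu^i$, and choose $\varrho\in(0,\Delta_0]$ such that
\begin{align}
\sqrt{2ML\varrho}<\min\{M\epsilon,\ \epsilon_g/(\bar\lambda\sqrt p)\}.\label{tol}
\end{align}
Each subsystem returns its current $\bu^i$ as soon as its copy of $\Delta$ satisfies
\begin{align}
19p\Delta\le\varrho.\label{stop}
\end{align}
It then runs for one more round and halts.

\begin{proposition}\label{P1}
Consider the LQ problem under the conditions of Theorem \ref{T1}. For every $x\in\mathcal F$, all subsystems meet \eqref{stop} after the same number of rounds, and no later than at index
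\[
\bar k=\eta m\big\lceil\nu\log_2(76p\Delta_0/\varrho)\big\rceil.
\]
The returned inputs satisfy $\bu^i\in\mathcal U^i_T$ and \eqref{goal}.
\end{proposition}
\begin{proof}
See Appendix III.
\end{proof}

\section{The Iterative DMPC Approach}\label{S5}
At time $t$, each subsystem measures $x^i(t)$, runs Algorithm \ref{Alg} with the criterion \eqref{stop} for a tolerance $\epsilon_g(t)$, and applies the first block of the returned input. Proposition \ref{P1} and the shifting argument of \cite{WangOng17,APDG} give the following result.

\begin{theorem}\label{T2}
Consider the LQ problem under the conditions of Theorem \ref{T1}, and let $x(0)\in\mathcal F$. Then $x(t)\in\mathcal F$ for all $t$, and the closed loop satisfies the constraints in \eqref{sys} and \eqref{glob}. If $\sum_t\epsilon_g(t)<\infty$, then $x(t)\to0$.
\end{theorem}
\begin{proof}
See Appendix IV.
\end{proof}

For example, with $\epsilon_g(t)=(t+1)^{-2}$ the bound $\bar k$ grows only like $\log t$.

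\section{An Analytical Example}\label{S6}
Let $M=2$ and $N=\rho=1$, and consider the scalar subsystems $x^i(t+1)=x^i(t)-u^i(t)$ with $Q^i=1$ and $R^i=2$. Then $P^i=2$ and $K^i=1/2$. We choose
\[
\mathcal X^i=[-3,3],\quad\mathcal U^i=[-1,1],\quad\mathcal X^i_f=[-1.9,1.9],\quad\mathcal C^i=\mathcal D^i=0.14,\quad\epsilon=0.01.
\]
The terminal conditions hold because $1.9/2\le1$ and $0.21\cdot1.9\le0.48$. The two subsystems are linked in both directions. Both are activated at every index, and each message is read at the next index. Since $H^i=0.14$, the number $\vartheta$ of \cite{APDG} is positive.

\begin{proposition}\label{P2}
(1) In this example, for every step-size $\beta>0$ and every $k\ge1$, the APDG algorithm of \cite{APDG} satisfies
\[
\sup_{x\in\mathcal F}|\bu^1(k)-\bu^1_\star|\ge\min\Big\{\frac3{16},\frac{150}{\beta k}\Big\}.
\]

(2) Let each subsystem consist of $p$ independent copies of the example, so that there are $p$ global constraints. Consider any deterministic algorithm in which subsystem 1 learns about $x^2$ only through one message per index, drawn from an alphabet of size $2^B$. Then
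\[
\sup_{x\in\mathcal F}\|\bu^1(k)-\bu^1_\star\|\ge\frac3{32}\,2^{-Bk/p}.
\]
\end{proposition}
\begin{proof}
See Appendix V.
\end{proof}

To guarantee accuracy $\varepsilon$ at all feasible states, APDG thus needs $\Omega(1/\varepsilon)$ iterations, whereas APDC needs $\mathcal O(\log(1/\varepsilon))$. By (2), the latter dependence on $\varepsilon$ is optimal for fixed-length messages. The dependence on $p$ is not settled. On this two-node network, Rule C sends $\mathcal O(p^2\log^2p)$ bits per halving of the error bound, while (2) shows only that $p$ bits are necessary.

\section{Conclusion}\label{S7}
We have shown that asynchronous DMPC over a digraph admits an $R$-linear rate whose factor depends only on the network and the number of global constraints. No growth condition on the dual problem is required, and the messages have a fixed bit length. In the LQ case, one iteration bound serves the whole feasible region, and it is exponentially smaller than what APDG can guarantee. Our bounds are worst-case and assume exact local arithmetic. The practical performance of the algorithm and the optimal dependence on $p$ remain to be studied.

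\section*{Appendix I: Proofs of Lemmas \ref{L1}--\ref{L3}}
\subsection*{A. Proof of Lemma \ref{L1}}
The states in $\mathcal F$ and the admissible inputs range over bounded sets, which gives $\bar g$. Stack the inputs into $\bu$, let $J=\sum_iJ^i$, and write all global and local constraints as $G\bu\preceq e(x)$. The matrix $G$ does not depend on $x$. Since the constraints are linear, there is $\omega_\star\succeq0$, supported on active rows, with $G^\top\omega_\star=-\nabla J(\bu_\star)$. By Carath\'eodory's theorem we may take its support to index linearly independent rows. Then $\|\omega_\star\|\le\|\nabla J(\bu_\star)\|/\sigma$, where $\sigma>0$ is the least singular value among the finitely many matrices formed by independent rows of $G$. This bound is uniform over $\mathcal F$. The part $\lambda_\star$ of $\omega_\star$ that belongs to the global constraints forms a saddle point with $\bu_\star$. \hfill$\square$

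\subsection*{B. Proof of Lemma \ref{L2}}
Within $\eta$ indices, any subsystem is activated and any message is read. Each activation sends to all out-neighbors, and any subsystem is at most $M-1$ edges away. This gives the following property.

(R) From any location at index $k$, a chain of activations and messages reaches any given subsystem by index $k+\theta$.

Each step of exact push-sum is a column-stochastic map between locations. At each index, a fraction of at least $\bar a$ of the mass on a chain follows the chain, or stays at its end. Thus, over $\theta$ indices, every location passes a fraction of at least $a_0=\bar a^\theta\le1/2$ to every subsystem. This has two consequences for $k\ge k'+\theta$. First, $\phi^i(k)\ge Ma_0\ge1/\Gamma$. Second, the total variation distance between two unit masses shrinks by the factor $1-a_0$ every $\theta$ indices and never increases, so
\[
|\phi^{ij}(k)-\phi^{ij'}(k)|\le(1-a_0)^{\lfloor(k-k')/\theta\rfloor}\le2\xi^{k-k'}.
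\]
Summing over $j'$ and dividing by $\phi^i(k)$ gives \eqref{mix}. \hfill$\square$

\subsection*{C. Proof of Lemma \ref{L3}}
(1) Let $\bar s(k)=\max_is^i(k)$. It increases by at most one per index, and (R) gives $s^i(k+\theta)\ge\bar s(k)$. Hence
\begin{align}
\bar s(k)-\theta\le s^i(k)\le\bar s(k)\qquad\text{for all }k\ge0.\label{clock}
\end{align}
An activation therefore raises $s^i$ by at least $1$ and at most $\theta+1\le m$. So no round is skipped, and $s^i(k)\ge\lfloor k/\eta\rfloor$. Let $k^i_r$ be the index at which $i$ enters round $r$, with $k^i_0=0$, and let $k_r=\min_ik^i_r$. Then $\bar s(k_r)=rm$, and
\begin{align}
k^i_r\le k_r+\theta<k_r+m\le k_{r+1}.\label{entry}
\end{align}

(2) Fix $r$ and $i$. Put $k'=k_r+\theta$ and $k=k^i_{r+1}-1$. Line \ref{lineU} uses the values $z^i(k),y^i(k),\hat q^i(k)$. By \eqref{entry} and \eqref{par}, $k-k'\ge m-\theta-1\ge\theta$.

We compare the algorithm with two auxiliary processes that have the same activations and deliveries. In both, subsystem $j$ holds $(Yq^j,Y,q^j)$ and sends nothing before index $k^j_r$. From that index on it merges and splits the data of round $r$ forever. Process I splits as in line \ref{lineS} when $s^j<(r+1)m$, and divides exactly afterwards. Process II always divides exactly.

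An activation that ends with a counter below $(r+1)m$ reads only messages with stamps below $(r+1)m$. A subsystem that reads a stamp of round $r$ is in round $r$ or later. By induction on the index, the algorithm and Process I thus agree at every subsystem and message whose counter or stamp lies in round $r$. In particular, they agree at subsystem $i$ at index $k$. All subsystems have entered round $r$ by index $k'$, so (R) gives $\hat q^i(k)=\max_jq^j$.

Now fix one coordinate of the vectors $q^j$ and $z^j$, and drop it from the notation. Let $(z,y)$ and $(\tilde z,\tilde y)$ be the values at subsystem $i$ and index $k$ in Processes I and II. After index $k'$, Process II is exact push-sum, so $\tilde z=Y\sum_j\phi^{ij}(k)q^j$ and $\tilde y=Y\phi^i(k)$ for some placement of unit masses at index $k'$. By \eqref{mix} and \eqref{par},
\[
\tilde y\ge Y/\Gamma,\qquad|\tilde z|\le\bar q\tilde y,\qquad\Big|\frac{M\tilde z}{\tilde y}-\sum_jq^j\Big|\le M\bar q\Gamma\xi^{m-\theta-1}\le\frac14.
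\]
A truncated split differs from an exact one by less than $2M$ in $\ell_1$-norm over the locations. Process I contains at most $Mm$ truncated splits, and column-stochastic maps do not increase the $\ell_1$-norm. Thus $|z-\tilde z|$ and $|y-\tilde y|$ are at most $e_0=2M^2m$. Since $\tilde y\ge20M\bar qe_0$, we have $y\ge19M\bar qe_0>0$ and
\[
M\Big|\frac zy-\frac{\tilde z}{\tilde y}\Big|=\frac My\Big|(z-\tilde z)-\frac{\tilde z}{\tilde y}(y-\tilde y)\Big|\le\frac{M(1+\bar q)e_0}y\le\frac2{19}.
\]
Therefore $|Mz/y-\sum_jq^j|<1/2$, and rounding returns the exact sum.

(3) Suppose that $i$ reads a stamp $s$ at index $k$. It was sent at an index between $k-\eta$ and $k-1$, so \eqref{clock} gives $|s-s^i(k-1)|\le\theta+\eta<m$. The residue of $s$ modulo $2m$ thus determines $s$. Line \ref{lineS} splits each integer into parts of the same sign. Hence, in each coordinate of $(z,y)$, the sum of the absolute values over all data of one round never exceeds its initial bound $MY\bar q$. The entries of $\hat q$ and the residue of the stamp obey the same bound. \hfill$\square$

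\section*{Appendix II: Proof of Theorem \ref{T1}}
The proof has three parts. We work with the recursion provided by Lemma \ref{L3}. At any moment, $n_c$ denotes the number of cuts made so far, including those in step (d), and $n_a$ denotes the number of executions of step (c). Thus $\Delta=2^{-n_a}\Delta_0$.

\textbf{\emph{Part I.}} \emph{Volume reduction.} The next lemma is standard. We include the calculation because we need the constants.

\begin{lemma}\label{L4}
Under either rule, $\mathcal K\subseteq\mathrm E(c,T)$, and the body produced by $\cut(a)$ contains $\mathcal K_a$. If $\vol\mathcal K\ge(2^{-n_a}\bar\lambda)^p$, then $n_c+n_a\le\nu(n_a+2)$.
\end{lemma}
\begin{proof}
\emph{Rule E.} Let $c+Tw\in\mathcal K_a$ and $t=e^\top w$, so that $t\in[-1,1/(2p)]$. The point lies in the ellipsoid \eqref{ell} if
\[
\frac{(t+\alpha)^2}{(1-\alpha)^2}+\frac{1-t^2}{\gamma^2}\le1.
\]
The left side is convex in $t$, because $1-\alpha<\gamma$. It equals $1$ at $t=-1$, and it equals $p^{-2}+(1-p^{-2})=1$ at $t=1/(2p)$. This proves the inclusion. A cut multiplies the volume by
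\[
(1-\alpha)\gamma^{p-1}\le\exp\Big(-\frac1{2p+2}+\frac3{8p+8}\Big)=\exp\Big(-\frac1{8p+8}\Big).
\]
The unit ball has volume at most $(2\pi\mathrm e/p)^{p/2}$, so the initial volume is at most $(4\bar\lambda)^p$. The hypothesis therefore gives $n_c\le8(\ln2)p(p+1)(n_a+2)$. Finally, $8(\ln2)p(p+1)+1\le9p^2$ for $p\ge2$.

\emph{Rule C.} We use two facts about a convex body in $\mathbb R^p$ with centroid $0$ and covariance $I$. It lies in the ball of radius $p+1$ about $0$ \cite{KLS}. A half-space that contains a point of norm $t$ contains a fraction of at least $1/\mathrm e-t$ of its volume \cite{BV}. We apply these facts to $\Sigma^{-1/2}(\mathcal K-c)$. The first gives $\mathcal K\subseteq\mathrm E(c,T)$. In these coordinates, the hyperplane in \eqref{Ka} is at distance $(p+1)/(6p)\le1/4$ from $0$. By the second fact, a cut removes a fraction of at least $1/\mathrm e-1/4>1/9$ of the volume. The hypothesis gives $2^{-pn_a}\le(8/9)^{n_c}$. Hence $n_c\le6pn_a$ and $n_c+n_a\le7pn_a$.
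\end{proof}

\textbf{\emph{Part II.}} \emph{Validity of the cuts.} Let $\mathcal T(\Delta)=\{\lambda\in\Lambda:f(\lambda)\le f_\star+\Delta\}$.

\begin{lemma}\label{L5}
The following properties hold initially, after every cut, and after every execution of step (c):
\begin{subequations}
\begin{align}
&\mathcal T(\Delta)\subseteq\mathcal K\cap\mathcal S,\label{I1}\\
&f^i(\lambda)-f^i(\lambda')-(d^i)^\top(\lambda-\lambda')\le(18p+3)\Delta\quad\text{for all }i\in\mathcal V,\ \lambda\in\mathcal T(\Delta),\ \lambda'\in\mathcal S,\label{I2}\\
&\lambda^i\in\Lambda\quad\text{and}\quad f(\lambda^i)-f_\star\le19p\Delta.\label{I3}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Initially $\mathcal S=\Lambda\subseteq\mathcal K$ and $d^i=0$. The three properties then follow from \eqref{D0} and the Lipschitz bound on $f^i$.

Assume that they hold before a step. By \eqref{I1} and Lemma \ref{L4}, each $\lambda\in\mathcal T(\Delta)$ has the form $\lambda=c+Tw$ with $\|w\|\le1$. A cut changes only $(\mathcal K,c,T)$. For steps (a), (b) and (d) it therefore suffices to check that every such $\lambda$ belongs to $\mathcal K_a$. Every Query is made at a point $c\in\mathcal S\subseteq\Lambda$, owing to the initialization and step (d).

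\emph{Step (a).} Let $\hat q=q^j$. The subgradient inequality and \eqref{I2} with $\lambda'=c$ give
\[
(v^j)^\top w=\frac{(g^j-d^j)^\top(\lambda-c)}\Delta\le\frac{f^j(\lambda)-f^j(c)-(d^j)^\top(\lambda-c)}\Delta\le18p+3.
\]
The same bound holds for $\bar v^j$, which is $v^j$ multiplied by a number in $(0,1]$. By \eqref{qerr}, $p\ge2$ and the test in step (a),
\[
\hat q^\top w\le\kappa\big(18p+3+\tfrac14\big)\le20p\kappa\le\|\hat q\|/(6p).
\]

\emph{Step (b).} If $\|v^j\|>121p^2$ for some $j$, then $\|\hat q\|\ge\|q^j\|\ge\kappa(121p^2-\frac14)$, and step (a) is taken. In steps (b) and (c) we therefore have $\bar v^j=v^j$ for all $j$. The vector $g=\sum_jg^j$ is a subgradient of $f$ at $c$. Since $d=\sum_jd^j$, we have $T^\top g/\Delta=T^\top d/\Delta+\sum_jv^j$, and \eqref{qerr} yields
\begin{align}
\|h-T^\top g/\Delta\|\le\tfrac12.\label{herr}
\end{align}
In step (b), using $f(c)\ge f_\star$ and $\|h\|\ge9p$, we obtain
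\[
h^\top w\le\frac{f(\lambda)-f(c)}\Delta+\frac12\le\frac32\le\frac{\|h\|}{6p}.
\]

\emph{Step (c).} We mark the new values by a plus sign. The inclusions $\mathcal T(\Delta^+)\subseteq\mathcal T(\Delta)\subseteq\Lambda\cap\mathcal K\subseteq\mathcal S^+$ give \eqref{I1}. From \eqref{herr} and $\|h\|<9p$ we get
\begin{align}
\|T^\top g\|\le\big(9p+\tfrac12\big)\Delta.\label{small}
\end{align}
Since $\lambda_\star\in\mathrm E(c,T)$, it follows that $f(c)-f_\star\le g^\top(c-\lambda_\star)\le(9p+\frac12)\Delta\le19p\Delta^+$. This is \eqref{I3}.

To prove \eqref{I2}, define $\psi^j(\lambda)=f^j(\lambda)-f^j(c)-(g^j)^\top(\lambda-c)$. All these functions are nonnegative on $\Lambda$, so each of them is bounded by their sum. For $\lambda\in\mathcal T(\Delta^+)$, \eqref{small} gives
\[
\psi^i(\lambda)\le\sum_j\psi^j(\lambda)=f(\lambda)-f(c)-g^\top(\lambda-c)\le\frac\Delta2+\Big(9p+\frac12\Big)\Delta=(9p+1)\Delta.
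\]
By \eqref{acc} and \eqref{qerr}, $\|T^\top(g^i-d^{i+})\|=\Delta\|v^i-q^i/\kappa\|\le\Delta/4$. For $\lambda'\in\mathcal S^+$, both $\lambda$ and $\lambda'$ lie in $\mathrm E(c,T)$, so $\|T^{-1}(\lambda-\lambda')\|\le2$. Consequently,
\begin{align*}
f^i(\lambda)-f^i(\lambda')-(d^{i+})^\top(\lambda-\lambda')&=\psi^i(\lambda)-\psi^i(\lambda')+(g^i-d^{i+})^\top(\lambda-\lambda')\\
&\le(9p+1)\Delta+\Delta/2=(18p+3)\Delta^+.
\end{align*}

\emph{Step (d).} Since $\lambda\in\mathcal S$, we have $(T^\top n)^\top w=n^\top(\lambda-c)\le0$.
\end{proof}

\textbf{\emph{Part III.}} \emph{The $R$-linear rate.} By convexity and \eqref{D0}, the set $\mathcal T(2^{-n_a}\Delta_0)$ contains the cube $\lambda_\star+2^{-n_a}(\Lambda-\lambda_\star)$. By \eqref{I1}, $\vol\mathcal K\ge(2^{-n_a}\bar\lambda)^p$ at all times. Lemma \ref{L4} then gives $n_c+n_a\le\nu(n_a+2)$. In particular, every loop in step (d) is finite. Each round increases $n_c+n_a$ by at least one. After $r$ rounds we thus have $n_a\ge r/\nu-2$, and \eqref{I3} gives
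\begin{align}
f(\lambda^i)-f_\star\le19p\Delta\le76p\Delta_0\,2^{-r/\nu}.\label{rounds}
\end{align}
At index $k$, Lemma \ref{L3} gives $r\ge k/(\eta m)-1$. Since $\nu\ge14$ and $76\cdot2^{1/14}<80$, claim (1) follows. The bound on the message length follows from Lemma \ref{L3}(3).

For claim (2), let $\mu^j\ge0$ be a convexity modulus of $J^j$, and let $\lambda\succeq0$. Then $\mathcal L^j(\cdot,\lambda)$ has the same modulus and is minimized over $\mathcal U^j_T$ at $\bu^j[\lambda]$. Hence
\begin{align}
\sum_j\frac{\mu^j}2\|\bu^j[\lambda]-\bu^j_\star\|^2\le\sum_j\mathcal L^j(\bu^j_\star,\lambda)+f(\lambda)\le\sum_jJ^j(\bu^j_\star)+f(\lambda)=f(\lambda)-f_\star.\label{sc}
\end{align}
Here we used the feasibility of $\bu_\star$ and the saddle-point property. Taking $\lambda=\lambda^i(k)$ and keeping the term $j=i$ proves \eqref{prim}.

For claim (3), the moduli $\mu^i$ of the LQ problem are positive and do not depend on $x$. The uniformity therefore follows from Lemma \ref{L1}. It remains to bound the distance to $\Lambda_\star$. In the notation of Appendix I-A, let $W$ be the Hessian of $J$, let $\sigma_\star=e(x)-G\bu_\star\succeq0$, and define $D(\omega)=\max_{\bu}\{-J(\bu)-\omega^\top(G\bu-e(x))\}$. Expanding this quadratic at $\omega_\star$ and using $\sigma_\star^\top\omega_\star=0$ gives
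\[
D(\omega)-f_\star=\sigma_\star^\top\omega+\tfrac12\|G^\top(\omega-\omega_\star)\|^2_{W^{-1}}.
\]
By duality for the local quadratic programs, $f(\lambda)$ is the minimum of $D(\omega)$ over all $\omega\succeq0$ with global part $\lambda$. Let $\omega$ attain this minimum, and put $\varepsilon=f(\lambda)-f_\star$. Both terms on the right side above lie in $[0,\varepsilon]$.

Hoffman's theorem \cite{Hoffman} states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. We apply it to
\[
\{\omega'\succeq0:\ \sigma_\star^\top\omega'=0,\ G^\top\omega'=G^\top\omega_\star\}.
\]
On this polyhedron $D=f_\star$, so the global parts of its points lie in $\Lambda_\star$. We obtain $\operatorname{dist}(\lambda,\Lambda_\star)\le C_x(\varepsilon+\sqrt\varepsilon)$ with $C_x$ independent of $\lambda$. Together with \eqref{gap}, this proves claim (3). \hfill$\square$

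\section*{Appendix III: Proof of Proposition \ref{P1}}
The variable $\Delta$ is shared, so \eqref{stop} first holds after the same number of rounds at every subsystem. By \eqref{rounds}, this number is at most $\lceil\nu\log_2(76p\Delta_0/\varrho)\rceil$. Lemma \ref{L3}(1) gives the bound $\bar k$, and it shows that no subsystem halts before all have returned their inputs.

The returned inputs are $\bu^i=\bu^i[\lambda]$ for a common $\lambda\in\Lambda$ with $f(\lambda)-f_\star\le\varrho$. Put $\zeta=\sum_iH^i(\bu^i-\bu^i_\star)$. By the Cauchy--Schwarz inequality and \eqref{sc},
\[
\|\zeta\|\le\sqrt L\sum_i\sqrt{\mu^i}\,\|\bu^i-\bu^i_\star\|\le\sqrt{2ML\varrho}.
\]
Feasibility of $\bu_\star$ gives $\sum_i\fg^i(\bu^i)-b\preceq\zeta$. The inequalities $\mathcal L^i(\bu^i,\lambda)\le\mathcal L^i(\bu^i_\star,\lambda)$ give $\sum_i(J^i(\bu^i)-J^i(\bu^i_\star))\le-\lambda^\top\zeta\le\bar\lambda\sqrt p\,\|\zeta\|$. Now \eqref{goal} follows from \eqref{tol}. \hfill$\square$

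\section*{Appendix IV: Proof of Theorem \ref{T2}}
Let $x(t)\in\mathcal F$. By Proposition \ref{P1}, the returned predictions satisfy the local constraints and
\[
\sum_i(\mathcal C^ix^i_\ell+\mathcal D^iu^i_\ell)\prec(1-M\ell\epsilon)\mathbf 1,\qquad\ell=0,\dots,N-1.
\]
The case $\ell=0$ gives \eqref{glob}. At time $t+1$, consider the inputs $(u^i_1,\dots,u^i_{N-1},K^ix^i_N)$. They are locally feasible by the properties of $\mathcal X^i_f$. The cases $\ell\ge1$ give the first $N-1$ blocks of the global constraint in \eqref{P}. The last block is at most $(1-M(N+1)\epsilon)\mathbf 1$, because $x^i_N\in\mathcal X^i_f$. Thus $x(t+1)\in\mathcal F$.

Let $V(x)\ge0$ be the optimal value of $\mathcal P(x)$. Evaluating the cost of the shifted inputs with the Riccati equation and using \eqref{goal}, we get
\[
V(x(t+1))\le V(x(t))+\epsilon_g(t)-\sum_i\|x^i(t)\|^2_{Q^i}.
\]
If the tolerances are summable, then $\sum_t\sum_i\|x^i(t)\|^2_{Q^i}<\infty$, and so $x(t)\to0$. \hfill$\square$

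\section*{Appendix V: Proof of Proposition \ref{P2}}
Take $x^1=2.5$ and $x^2=2.5+\varsigma$ with $\varsigma\in[0,1/4]$. Then $J^i(u)=4(u-x^i/2)^2+2(x^i)^2$ and $\mathcal U^i_T=[x^i-1.9,\,1]$. Since $b=0.98$, the global constraint reads $\bu^1+\bu^2\le2-\varsigma$. The Karush--Kuhn--Tucker conditions hold at
\begin{align}
\bu^1_\star=1-\tfrac34\varsigma,\qquad\bu^2_\star=1-\tfrac14\varsigma,\qquad\lambda_\star=(2+6\varsigma)/0.14.\label{sol}
\end{align}

(1) The point $\bu^i[\lambda]$ is the projection of $x^i/2-0.0175\lambda$ onto $\mathcal U^i_T$. For $\lambda\in[0,14]$ we therefore have $\bu^1[\lambda]=\bu^2[\lambda]=1$ and $\nabla f(\lambda)=-0.14\varsigma$.

On the present network, the mixing weights of APDG equal $1/2$, its push-sum weights equal $1$, and its adaptive step-size equals $\beta$. Its tracking variables start at zero and sum to $\nabla f(\lambda_j)$ at each iteration $j\ge1$. Averaging the updates of \cite[Algorithm 1]{APDG} over the two subsystems shows that both hold $\lambda_j=\max\{w_j,0\}$, where
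\[
w_1=w_2=0,\qquad w_{j+2}=w_{j+1}-\tfrac\beta2\nabla f(\lambda_j)\quad(j\ge1).
\]
Choose $\varsigma=\min\{1/4,\,200/(\beta k)\}$. By induction, $0\le w_j\le0.07\beta\varsigma j\le14$ for all $j\le k$. Hence $\bu^1(k)=1$, and by \eqref{sol} its error is $3\varsigma/4$.

(2) Keep $x^1$ fixed, and let the $p$ copies of $\varsigma$ range over $[0,1/4]^p$. By \eqref{sol}, $\bu^1_\star$ fills a cube of side $3/16$. The output $\bu^1(k)$ takes at most $2^{Bk}$ values. If its error never exceeds $\varepsilon$, then $2^{Bk}$ cubes of side $2\varepsilon$ cover this cube. Thus $2^{Bk}(2\varepsilon)^p\ge(3/16)^p$, which is the claim. \hfill$\square$

\end{document}
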